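# A Short Proof of the $(e/(e-1)+\epsilon)$-Approximation for the Job Interval Selection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unweighted job interval selection problem (JISP), every job comes with a set of time intervals, and as many jobs as possible must be placed on pairwise disjoint intervals. Chuzhoy, Ostrovsky, and Rabani proved that for every fixed $\epsilon>0$, JISP has a polynomial time algorithm with expected approximation ratio $e/(e-1)+\epsilon$. We give a short, self-contained proof of their theorem. Our algorithm makes $O(1/\epsilon)$ greedy sweeps over the time line, discounts a job each time it is used, and then splices the sweeps together at random. It needs no linear program and no decomposition of the instance in advance. The intervals may be listed or given implicitly, as long as the earliest-ending interval of a job after a given time can be found in polynomial time.

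*Key words:* scheduling; throughput; approximation algorithms; greedy algorithms

## 1. Introduction

**Problem statement and motivation.** An instance of JISP consists of $n$ jobs, each with its own set of admissible time intervals. A schedule picks some of the jobs and one admissible interval for each, so that no two of these intervals intersect. We seek a schedule with the largest number of jobs. The best known special case is *throughput maximization*, where the admissible intervals of job $j$ are those of length $p_j$ inside a window $[r_j,d_j)$. Laying the time lines of several machines end to end shows that JISP also covers throughput maximization on unrelated machines.

Chuzhoy, Ostrovsky, and Rabani [6] obtained the first approximation ratio below 2 for JISP. Their proof rests on a delicate partition of the time line, which has become the starting point of recent work on throughput maximization [1, 5, 9]. This paper shows that the theorem itself can be reached by a much shorter route.

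**Our results.** We reprove the main theorem of [6] (Theorem 2.1 there): for every fixed $\epsilon>0$, unweighted JISP has a polynomial time $(e/(e-1)+\epsilon)$-approximation in expectation. We access the intervals only by asking for the earliest-ending interval of a given job that starts at or after a given time. The algorithm of [6] uses the same operation, and it is available both for explicit lists and for windows written in binary.

Our running time is $n^{O(1/\epsilon^3)}$ times a polynomial in the input length, whereas the exponent in [6] is exponential in $1/\epsilon$. The algorithm is also easy to make deterministic. We do not treat the other results of [6], which concern jobs with a bounded number of intervals, resource allocation, and small windows.

**Previous work.** Repeatedly scheduling the job that can end first gives a 2-approximation, and JISP is MAX SNP-hard even with two intervals per job (Spieksma [8]). Bar-Noy, Guha, Naor, and Schieber [3] ran this greedy rule on $m$ identical machines, one after another, and showed that it schedules a $1-(1+1/m)^{-m}$ fraction of the $m$-machine optimum.

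The algorithm of [6] refines a partition of the time line into blocks through many greedy iterations, and fixes the schedule in some blocks. The analysis shows that a near-optimal schedule respects these decisions and has boundedly many jobs in each remaining block. The algorithm then solves a configuration linear program and samples a configuration independently in each remaining block.

For throughput maximization on identical machines, Im, Li, and Moseley [7] reversed the order of these steps. Their linear program ranges over candidate blocks, and the partition is extracted from its solution. They combine independent sampling with a second rounding procedure to get a ratio of about $1.551$. Without the second procedure, theirs is the earlier argument closest to ours. It still requires solving a configuration linear program and reshaping its solution to fit a common partition.

The ratio for identical machines has since been lowered to $4/3+\epsilon$ by Armbruster, Grandoni, Tinguely, and Wiese [1], to $17/13+\epsilon$ by Tong and Xu [9], and to $12/11+\epsilon$ by Cherniavskii et al. [5]. These papers build on the blocks of [6]. They exploit the freedom to move a job within its window, which general JISP does not offer.

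**Our methods.** We apply the earliest-end rule to *batches*, which are short schedules of large total weight, instead of single jobs. The weight of a job starts at 1 and shrinks by a factor of $1-1/m$ whenever the job is used. After $m=O(1/\epsilon)$ sweeps, the total decrease in weight is nearly a $1-1/e$ fraction of the optimum, or more. We then cut the time line at the end of every batch and follow a random sweep between consecutive cuts. The final weight of a job bounds the probability that we miss it.

The argument is short because the number of sweeps is constant and every batch is heavy. We can therefore afford to cut at *all* batch ends, and the partition needs no construction of its own.

Several ingredients are borrowed. Enumerating short job sequences and choosing independently in each block come from [6]. Choosing the blocks after a fractional solution is known comes from [7]. The recurrence over sweeps has the form of the one in [3]. The weights follow the continuous greedy method of Calinescu, Chekuri, Pál, and Vondrák [4], with updates inside a step as in Badanidiyuru and Vondrák [2]. Our contribution is the sweep over weighted batches, which replaces both the linear program and the construction of the partition. The proof uses no result from these papers.

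## 2. A 1.582 Approximation by Greedy Sweeps

Let $J$ be the set of $n$ jobs. Job $j$ has a set $\mathcal I(j)$ of intervals $[a,b)$ with integer endpoints $0\le a<b$. A *schedule* assigns pairwise disjoint intervals to distinct jobs, each job $j$ receiving a member of $\mathcal I(j)$. It *starts* where its first interval starts and *ends* where its last interval ends. Fix an optimal schedule OPT, and let $N$ be its number of jobs.

We assume that the following query can be answered in time polynomial in the input length.

> $(*)$ Given $j$ and $t$, return an earliest-ending interval among those of $\mathcal I(j)$ that start at or after $t$, or report that there is none.

For an explicit list this is a scan. For a window, the answer starts at $\max(t,r_j)$, if the job fits there.

We may assume $\epsilon\le 1/2$. Put $m=\lceil 20/\epsilon\rceil$, so that $m\ge 40$.

Schedules with at most $m^3$ jobs can be searched exhaustively. Given a time $t$ and a sequence of distinct jobs, place the jobs in turn using $(*)$, the first from time $t$ and each later one from the end of its predecessor. If some schedule starts at or after $t$ and runs these jobs in this order, then by induction our placement succeeds and ends no later. Trying all sequences of length at most $m^3$ takes $n^{O(m^3)}$ queries.

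In particular, if no sequence of $m^3$ jobs can be placed from time 0, then the longest sequence that can be placed is optimal, and we output it. From now on we assume that $N\ge m^3$.

**The first phase.** Every job $j$ has a weight $w_j$, initially 1. A *batch* is a schedule of at most $m^3$ jobs whose current weights sum to at least $m^2$. A *sweep* is the following procedure.

> Set $t=0$. While some batch starts at or after $t$, take such a batch that ends earliest, set $t$ to its end, and multiply the weight of each of its jobs by $1-1/m$.

The exhaustive search above finds the required batch. We perform $m$ sweeps, never resetting the weights. The intervals taken in one sweep are pairwise disjoint, although a job may occur in several batches of that sweep.

We measure progress by
$$F=\sum_{j\in J}(1-w_j).$$
Let $F_i$ be its value after sweep $i$, with $F_0=0$, and let $g_i$ be the number of batches taken in sweep $i$. Taking a batch raises $F$ by $1/m$ times the weight of the batch, hence by at least $m$. Therefore
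$$F_i-F_{i-1}\ \ge\ m\,g_i. \tag{1}$$
Since $F\le n$, at most $n/m$ batches are taken in total.

**Lemma 2.1.** *For $1\le i\le m$, we have $(1-2/m)N-F_i\le (m^2+1)\,g_i$.*

*Proof.* Consider the weights at the end of sweep $i$. The jobs of OPT have total weight at least $N-F_i$. Remove from OPT the jobs of weight less than $1/m$, which together weigh at most $N/m$. Scan the remaining jobs from left to right, and close a part whenever the weight collected since the previous part reaches $m^2$. This gives parts $P_1,\dots,P_h$, each of weight less than $m^2+1$, and a remainder of weight less than $m^2\le N/m$. Hence
$$N-F_i\ \le\ 2N/m+(m^2+1)\,h.$$

It remains to show that $g_i\ge h$. A part has at most $m^3$ jobs, because each of its jobs weighs at least $1/m$. Weights never increase, so every part was a batch throughout sweep $i$. By induction on $\ell\le h$, the sweep takes an $\ell$th batch, and this batch ends no later than $P_\ell$. Indeed, after $\ell-1$ batches the time $t$ is at most the start of $P_\ell$, so $P_\ell$ is one of the candidates. □

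**Corollary 2.1.** $F_m\ge(1-1/e-4/m)\,N$.

*Proof.* Put $D_i=(1-2/m)N-F_i$. By Lemma 2.1 and (1),
$$D_i\ \le\ (m+1)\,m\,g_i\ \le\ (m+1)(D_{i-1}-D_i),$$
that is, $D_i\le\bigl(1-\frac1{m+2}\bigr)D_{i-1}$. Since $D_0>0$ and $e^{-x}$ is 1-Lipschitz for $x\ge0$,
$$D_m\ \le\ e^{-m/(m+2)}D_0\ \le\ (1/e+2/m)\,D_0.$$
Thus $F_m=D_0-D_m\ge(1-1/e-2/m)(1-2/m)N\ge(1-1/e-4/m)N$. □

**The second phase.** Let $t_1<\dots<t_q$ be the distinct end times of the batches taken in all the sweeps, and let $t_0=0$. The intervals $[t_{b-1},t_b)$, for $1\le b\le q$, are the *blocks*. Every interval taken in the first phase starts in exactly one block. Summing (1) over the sweeps gives
$$q\ \le\ F_m/m. \tag{2}$$
The output is produced in three steps.

(i) Independently for each block, choose one of the $m$ sweeps uniformly at random, and *draw* all the intervals of that sweep that start in the block, together with their jobs.

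(ii) In each block, discard the drawn interval that starts last, if there is one.

(iii) If a job still has several intervals, keep just one of them.

**Lemma 2.2.** *The output is a schedule, and its expected number of jobs is at least $(1-1/m)F_m$.*

*Proof.* The intervals drawn in a block come from one sweep, so they are disjoint, and all but the last lie inside the block. After step (ii), all remaining intervals are therefore disjoint, and step (iii) leaves a schedule.

Fix a job $j$. Let $c_b$ be the number of intervals taken for $j$ in the first phase that start in block $b$, counted with multiplicity over all sweeps. The final weight of $j$ is $w_j=(1-1/m)^{c_1+\dots+c_q}$.

The intervals of one sweep that start in a given block all belong to the same batch, because the end of every batch is a block boundary. A batch contains $j$ at most once. So the $c_b$ intervals come from $c_b$ different sweeps, and $j$ is drawn in block $b$ with probability exactly $c_b/m$. By independence and Bernoulli's inequality,
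$$\Pr[\,j\text{ is never drawn}\,]=\prod_{b=1}^q\Bigl(1-\frac{c_b}{m}\Bigr)\ \le\ \prod_{b=1}^q\Bigl(1-\frac1m\Bigr)^{c_b}=w_j. \tag{3}$$
The expected number of distinct jobs drawn is thus at least $\sum_j(1-w_j)=F_m$. Step (ii) loses at most $q\le F_m/m$ of these jobs, by (2), and step (iii) loses none. □

Combining the two phases gives the theorem.

**Theorem 2.1** (Chuzhoy, Ostrovsky, and Rabani [6]). *For every fixed $\epsilon>0$, there is a randomized polynomial time algorithm for unweighted JISP, with intervals listed explicitly or accessible through $(*)$, whose schedule has at least $N/\bigl(\frac{e}{e-1}+\epsilon\bigr)$ jobs in expectation.*

*Proof.* By Lemma 2.2 and Corollary 2.1, the expected number of scheduled jobs is at least
$$(1-1/m)(1-1/e-4/m)\,N\ \ge\ (1-1/e-5/m)\,N.$$
Since $m\ge40$, both $1-1/e$ and $1-1/e-5/m$ exceed $1/2$. Their reciprocals therefore differ by at most $4\cdot 5/m\le\epsilon$, which gives the ratio.

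The algorithm performs one initial exhaustive search, one for each of at most $n/m$ batches, and one to end each of the $m$ sweeps. Every weight is a power of $1-1/m$ with exponent at most $n/m$, so it has polynomially many bits. The running time is thus $n^{O(1/\epsilon^3)}$ times a polynomial in the input length. □

**Remark.** The randomness can be removed by the method of conditional expectations. Suppose that sweeps have been chosen for some of the blocks. The probability that $j$ is never drawn is then 0 if one of these choices draws it, and otherwise it is the product of $1-c_b/m$ over the other blocks, as in (3). We can therefore fix the blocks one at a time without lowering the expected number of distinct jobs drawn. This gives the same guarantee deterministically.

## References

[1] A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. In *Proc. ACM Symp. on Theory of Computing*, 2026. arXiv:2603.29451.

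[2] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *Proc. 25th ACM-SIAM Symp. on Discrete Algorithms*, pages 1497–1514, 2014.

[3] A. Bar-Noy, S. Guha, J. Naor, and B. Schieber. Approximating the throughput of multiple machines in real-time scheduling. *SIAM Journal on Computing*, 31(2):331–352, 2001.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

[5] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.

[6] J. Chuzhoy, R. Ostrovsky, and Y. Rabani. Approximation algorithms for the job interval selection problem and related scheduling problems. *Mathematics of Operations Research*, 31(4):730–738, 2006.

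[7] S. Im, S. Li, and B. Moseley. Breaking $1-1/e$ barrier for nonpreemptive throughput maximization. *SIAM Journal on Discrete Mathematics*, 34(3):1649–1669, 2020.

[8] F.C.R. Spieksma. On the approximability of an interval scheduling problem. *Journal of Scheduling*, 2:215–227, 1999.

[9] W. Tong and Y. Xu. Coordinating boundaries: improved approximation algorithms for unweighted non-preemptive throughput maximization. arXiv:2610.34656, 2026.
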